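\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\var}{var}
\newtheorem{theo}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{coro}{\textsc{Corollary}}
\theoremstyle{definition}
\newtheorem{defn}{\textsc{Definition}}

\title{On the Size and Depth of Deep Ensembles that Approximate a Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove lower bounds at every depth on the number of sigmoid unit models needed to approximate $x_1x_2\cdots x_d$ to arbitrary accuracy. Exponentially many units are known to be necessary with one layer. We show that this remains true after any fixed number of layers of width $O(d)$ is placed in front of that layer, and we give a quantitative trade-off for larger widths and depths. It follows that two layers require $\Omega(d^2/\log^2 d)$ units, which is optimal up to the logarithmic factor, and that any fixed number $L$ of layers requires $d^{1+\Omega_L(1)}$ units. A model with $O(d)$ units requires $\Omega(\log\log d/\log\log\log d)$ layers, while $O(\log\log d)$ layers suffice. The weights are unrestricted, skip connections are allowed, and the results cover the logistic, tanh, softplus and SiLU activations.
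\end{abstract}

\section{Introduction}\label{sec:intro}

Deep models often express a function with far fewer units than shallow ones, and the monomial
\[
P_d(\mb{x})=x_1x_2\cdots x_d
\]
is a standard example. Zhang, Cui and Gouza \cite{ZCG18} base their analysis of \textit{deep ensemble learning} on it. Following Lin, Tegmark and Rolnick \cite{LTR17}, they count $2^d$ unit models for a single ensemble layer (their Theorem~2), and $O(d)$ unit models for $\lceil\log d\rceil+1$ layers (their Theorem~3). Only the first count comes with a lower-bound argument. The second is a construction, optimized among binary trees of multiplications, and it leaves open whether $O(d)$ units could already be enough with two layers.

In this paper, we extend the lower bound from one layer to any number of layers. The cost of a model depends on three quantities:
\begin{itemize}
\item the number $L$ of layers,
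\item a bound $rd$, with $r\ge1$, on the widths of the first $L-1$ layers,
\item the total number $n$ of units.
\end{itemize}
Our main result, Theorem~\ref{theo:main}, states that approximating $P_d$ to arbitrary accuracy forces
\[
\ln(n+1)\ \ge\ \frac{d}{264\,(2Y\ln Y)^{\theta_L}}-1,\qquad Y=216000\cdot L!\cdot r,
\]
where $\theta_2=1$, $\theta_3=4$, $\theta_4=15$, and $\theta_L<3\,(L-1)!$ in general. Table~\ref{tab:results} lists the consequences. The lower bounds are our contribution. The upper bounds are assembled from known ideas, and we prove them to show how sharp the lower bounds are.

\begin{table}[h]
\centering\small
\caption{Resources needed to approximate $P_d$ to arbitrary accuracy.}\label{tab:results}
\begin{tabular}{lll}
\toprule
Resource & Necessary & Sufficient\\
\midrule
Units, $L$ fixed, first $L-1$ widths $O(d)$ & $2^{\Omega(d)}$ & $2^{O(d)}$\\
Units, $L=2$ & $\Omega(d^2/\ln^2d)$ & $3d^2$\\
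Units, $L\ge2$ fixed & $\Omega\big((d/\ln d)^{1+1/\theta_L}\big)$ & $O\big(d^{1+1/(2^{\lfloor L/2\rfloor}-1)}\big)$\\
Layers, with $O(d)$ units & $(1-o(1))\ln\ln d/\ln\ln\ln d$ & $2\lceil\log_2\log_2d\rceil$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:definition} fixes the terminology. Section~\ref{sec:model} replaces a sequence of approximating models by one algebraic object. Section~\ref{sec:analysis} bounds the number of units in that object and gives the constructions. Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

Two lines of research bear on this paper: \textit{neural approximation} and \textit{arithmetic circuits}.

\smallskip
\noindent\textbf{Neural Approximation}: The one-layer bound of \cite{LTR17} concerns Taylor approximation by units without biases. Rolnick and Tegmark \cite{RT18} treat uniform approximation and general monomials. For $L$ layers they give the upper bound $O(d^{(L-1)/L}2^{d^{1/L}})$, but only conjecture a lower bound. For ReLU units the size must grow with the accuracy; see Blanchard and Bennouna \cite{BB20} for a construction through logarithms, and Shapira \cite{S23} for lower bounds that count linear pieces. For the maximum of $d$ numbers, Safran, Reichman and Valiant \cite{SRV24} reach linear ReLU width at depth $O(\log\log d)$, and Safran \cite{S26} proves superlinear lower bounds for exact computation. These lower-bound arguments depend on piecewise linearity. Li, Reichman, Williams and Wu \cite{LRWW26} study sigmoid networks for Boolean functions, and obtain superlinear bounds at depth three for polynomially bounded weights. We know of no earlier superlinear lower bound for approximating $P_d$ with two or more layers of logistic units.

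\smallskip
\noindent\textbf{Arithmetic Circuits}: Kayal \cite{K12} introduced shifted partial derivatives to prove that $P_d$ is hard for sums of powers of low-degree polynomials. Forbes \cite{F15} used them to show that the trailing monomial of a short sum of this kind contains few variables. Our Lemma~\ref{lemma:key} adapts their counting argument. Engels, Rao and Sreenivasaiah \cite{ERS16} prove exponential bounds for certain restricted circuits with two layers of powering gates. Sigmoid units have no bounded degree, so we shift by products of the lower units and their derivatives, in place of monomials in $\mb{x}$. The conclusion for one layer then supplies the shifts for the next, which allows an induction on depth. Our constructions use Ben-Or's interpolation and Newton's identities, as in Shpilka and Wigderson \cite{SW01}.

\section{Notations and Terminology Definitions}\label{sec:definition}

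\subsection{Notations}

We write $[d]=\{1,\dots,d\}$ and $\mathbb{N}=\{0,1,\dots\}$, and $\mb{1}_S$ for the indicator vector of $S\subseteq[d]$. Given operators $D_1,\dots,D_d$, the operator $D^S$ is the composition of the $D_i$, $i\in S$, in increasing order of $i$. For subspaces $U,V$ of an algebra, $UV$ is the span of all products. The \textit{lowest exponent} $\beta(h)\in\mathbb{N}^d$ of a nonzero power series $h$ in $\mb{x}$ is the least exponent occurring in it, in the graded lexicographic order. For an analytic function we use its Taylor series at $\mb{0}$. Since the order respects addition,
\begin{equation}\label{equ:lowest}
\beta(hh')=\beta(h)+\beta(h'),\qquad
\beta(\partial^Sh)=\beta(h)-\mb{1}_S\quad\text{if }\beta_i(h)>0\text{ for all }i\in S.
\end{equation}

\subsection{Terminology Definitions}

\begin{defn}
(\textbf{Deep Ensemble Model}): A model of \textit{shape} $(n_1,\dots,n_L)$ has $n_j$ units in layer $j$. The units are numbered $a=1,\dots,n$, layer by layer, where $n=\sum_jn_j$. Unit $a$ outputs $\sigma(g_a)$, where $g_a$ is any affine function of $\mb{x}$ and of the outputs of all units in earlier layers. The output $F$ of the model is any affine function of the outputs of its units.
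\end{defn}

Thus $L$ counts hidden layers. The multi-layer ensembles of \cite{ZCG18} are a special case.

\begin{defn}
(\textbf{Approximation}): Fix a compact box $\mathcal{X}\subset\R^d$ with nonempty interior. A shape \textit{uniformly approximates} $P_d$ if for every $\epsilon>0$ some model of that shape has $\sup_{\mathcal{X}}|F-P_d|<\epsilon$. It \textit{Taylor approximates} $P_d$ if some model of that shape has $P_d$ as its Taylor polynomial of degree $d$ at $\mb{0}$.
\end{defn}

The one-layer theorem of \cite{ZCG18} is stated for arbitrary accuracy and argued through Taylor expansions, so we treat both notions. The inputs must be real rather than binary: on $\{0,1\}^d$, one steep logistic unit already approximates $P_d$.

\begin{defn}
(\textbf{Exponential Tails}): A real analytic function $\sigma:\R\to\R$ has \textit{exponential tails} if near $+\infty$, and also near $-\infty$, it has the form
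\begin{equation}\label{equ:tail}
\sigma(z)=\sum_{q=0}^{Q}z^q\,\psi_q(e^{-|z|}),
\end{equation}
where the $\psi_q$ are power series convergent near $0$. The series may differ at the two ends.
\end{defn}

With $u=e^{-|z|}$, the logistic function equals $1/(1+u)$ or $u/(1+u)$, and the softplus $\ln(1+e^z)$ equals $z+\ln(1+u)$ or $\ln(1+u)$. These functions therefore have exponential tails, as do $\tanh z$ and the SiLU $z/(1+e^{-z})$. Some such hypothesis is needed for uniform approximation. Maiorov and Pinkus \cite{MP99} construct an analytic sigmoidal function for which two layers of $O(d)$ units approximate every continuous function.

\section{Deep Ensemble Models in Algebraic Form}\label{sec:model}

\subsection{Valued Realizations}

The lower bound uses only the chain rule and a notion of lowest term. The following definition records what is needed.

\begin{defn}\label{def:real}
(\textbf{Valued Realization}): A \textit{valued realization} of a shape consists of a field $K$, a commutative $K$-algebra $H$ that is an integral domain, $K$-linear derivations $\partial_1,\dots,\partial_d$ of $H$, and elements $x_i$, $g_a$, $y_{a,m}$ ($m\in\mathbb{N}$) of $H$ with
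\[
\partial_ix_{i'}=\delta_{ii'},\qquad \partial_iy_{a,m}=y_{a,m+1}\,\partial_ig_a .
\]
Each $g_a$ lies in the $K$-span of $1$, the $x_i$, and the $y_{b,0}$ with $b$ in an earlier layer than $a$. In addition, there are an abelian group $\Gamma$ and a map $\nu:H\setminus\{0\}\to\mathbb{N}^d\times\Gamma$. If $\nu(f)=(\beta,\eta)$, we write $\var(f)=\{i:\beta_i>0\}$. We require:
\begin{itemize}
\item[(V1)] $\nu(ff')=\nu(f)+\nu(f')$.
\item[(V2)] On the nonzero elements of a finite-dimensional $K$-subspace $V$, the map $\nu$ takes exactly $\dim V$ values.
\item[(V3)] Let $f\ne0$ be a polynomial over $K$ in the $y_{a,m}$ of layers $1,\dots,j$. There is an integer combination $G$ of the $g_a$ of these layers such that the operators $D_ih=\partial_ih-h\,\partial_iG$ satisfy
\[
D^Sf\ne0,\qquad \nu(D^Sf)=\nu(f)-(\mb{1}_S,0)\qquad\text{for all }S\subseteq\var(f).
\]
\item[(V4)] Some nonzero $F$ in the $K$-span of $1$ and the $y_{a,0}$ has $\var(F)=[d]$.
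\end{itemize}
\end{defn}

By (V1) and (V2), $\nu$ vanishes on the nonzero elements of $K$.

\begin{lemma}\label{lemma:taylor}
If $\sigma\in C^\infty(\R)$ and a shape Taylor approximates $P_d$, then it has a valued realization.
\end{lemma}

\begin{proof}
Take $K=\R$, $H=\R[[\mb{x}]]$, $\Gamma=0$ and $\nu=\beta$. Let $g_a$ and $y_{a,m}$ be the Taylor series of $g_a$ and $\sigma^{(m)}(g_a)$. Then (V1) and (V3), with $G=0$, follow from \eqref{equ:lowest}. Gaussian elimination gives (V2), and $\beta(F)=(1,\dots,1)$ gives (V4).
\end{proof}

\subsection{Uniform Approximation with Unrestricted Weights}

As $\epsilon\to0$, the weights may diverge at many different rates, and units may saturate. We handle this by taking the weights in the field $\T$ of logarithmic-exponential transseries.

For a ring $R$ and an ordered multiplicative abelian group $\fM$ of \textit{transmonomials}, $R[[\fM]]$ denotes the ring of series $\sum_{\fm}h_{\fm}\fm$ with coefficients in $R$ and reverse well-ordered support. The largest transmonomial of a nonzero series gives its \textit{leading term}, and $\prec$, $\preceq$ compare series by their largest transmonomials. A series is \textit{infinitesimal} if all its transmonomials are $\prec1$, and \textit{purely infinite} if all are $\succ1$. A family is \textit{summable} if the union of its supports is reverse well-ordered and each transmonomial occurs only finitely often. We use Neumann's lemma: a product of two reverse well-ordered sets is reverse well-ordered, each of its elements has finitely many factorizations, and the powers of an infinitesimal series are summable.

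Let $\R_{\mathrm{an},\exp}$ be the real ordered field with $\exp$ and all restricted analytic functions. We need the following facts on the field $\T$ of van den Dries, Macintyre and Marker \cite{DMM97,DMM01}; see also \cite[Appendix~A]{ADH17} and, for countability of supports, \cite{ADH18,ADH19}.
\begin{itemize}
\item[(T1)] $\T$ is an ordered subfield of a field $\R[[\fM]]$ and contains $\R$ and $\fM$. Every $g\in\T$ has countable support. It decomposes as $g=J+c+\varepsilon$, with $J\in\T$ purely infinite, $c$ real and $\varepsilon\in\T$ infinitesimal.
\item[(T2)] $\T$ is an elementary extension of $\R_{\mathrm{an},\exp}$: the same first-order statements with real parameters hold in both. Its exponential maps the purely infinite elements of $\T$ onto $\fM$.
\item[(T3)] If a function $\phi$ is definable in $\R_{\mathrm{an},\exp}$ and analytic at $c\in\R$, then $\phi(c+\varepsilon)=\sum_p\phi^{(p)}(c)\varepsilon^p/p!$ for infinitesimal $\varepsilon\in\T$.
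\end{itemize}

\begin{lemma}\label{lemma:uniform}
If $\sigma$ has exponential tails and a shape uniformly approximates $P_d$, then it has a valued realization.
\end{lemma}

\begin{proof}
We construct in turn the coefficients, the algebra, the derivations and the map $\nu$.

\smallskip
\noindent\textbf{Part 1 (coefficients)}: By \eqref{equ:tail}, $\sigma$ is definable in $\R_{\mathrm{an},\exp}$, so uniform approximation by the given shape is a first-order statement. Apply it in $\T$ with an infinitesimal $\epsilon>0$. We obtain weights in $\T$ such that $F(\mb{x})-P_d(\mb{x})$ is infinitesimal for every real $\mb{x}\in\mathcal{X}$.

Choose a countable subgroup $\fM_0\subset\fM$, a countable field $\mathbb{F}\subset\R$, and a countable ring $R$ of real analytic functions defined on all of $\R^d$, such that:
\begin{itemize}
\item the field $K=\mathbb{F}[[\fM_0]]$ contains all weights, and contains $\ln\fm$ for every $\fm\in\fM_0$;
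\item $R$ contains $\mathbb{F}$ and the coordinates $x_i$, and is closed under partial derivatives and under the maps $h\mapsto e^h$ and $h\mapsto\sigma^{(m)}(h)$;
\item $\mathbb{F}$ contains the coefficients of the series $\psi_q$ in \eqref{equ:tail}, and all Taylor coefficients at $\mb{0}$ of all members of $R$.
\end{itemize}
These objects exist by closing under the requirements in countably many rounds. By (T1), each round adds only countably many elements.

The zero set of a nonzero analytic function has measure zero. Hence there is a point $\mb{x}^*\in\mathcal{X}$ at which no nonzero member of $R$ vanishes. Evaluation at $\mb{x}^*$ embeds $R$ in $\R$, and $R[[\fM]]$ in $\R[[\fM]]$. We identify these rings with their images. In this way, a real coefficient that lies in the image of $R$ determines a unique function on $\R^d$.

\smallskip
\noindent\textbf{Part 2 (the algebra)}: Evaluate the model at $\mb{x}^*$. This gives elements $g_a=J_a+c_a+\varepsilon_a$ and $y_{a,m}=\sigma^{(m)}(g_a)$ of $\T$. Let $\fM_a$ be the group generated by $\fM_{a-1}$ and $e^{J_a}$, and put $H_a=R[[\fM_a]]$. We show by induction that
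\[
g_a\in H_{a-1},\qquad e^{\pm g_a}\in H_a,\qquad y_{a,m}\in H_a .
\]
The first claim follows from the claims for earlier units. It gives $J_a,\varepsilon_a\in H_{a-1}$ and $c_a\in R$. Therefore
\begin{equation}\label{equ:exp}
e^{\pm g_a}=e^{\pm J_a}e^{\pm c_a}\sum_p(\pm\varepsilon_a)^p/p!\ \in H_a .
\end{equation}
If $J_a=0$, then (T3) gives
\begin{equation}\label{equ:finite}
y_{a,m}=\sum_p\sigma^{(m+p)}(c_a)\,\varepsilon_a^p/p!\ \in H_a .
\end{equation}
If $J_a\ne0$, then $e^{-|g_a|}$ is infinitesimal. Differentiating \eqref{equ:tail} $m$ times gives a formula of the same type, with power series $\psi_{m,q}$ over $\mathbb{F}$. By (T2) and (T3),
\begin{equation}\label{equ:infinite}
y_{a,m}=\sum_qg_a^q\,\psi_{m,q}(e^{-|g_a|})\ \in H_a .
\end{equation}
This completes the induction. We set $H=H_n$.

\smallskip
\noindent\textbf{Part 3 (derivations)}: On $H_0$, let $\partial_i$ differentiate each coefficient as a function. It vanishes on $K$. For $a\ge1$ and $\fn\in\fM_a$ we have $\ln\fn\in K+\sum_{b\le a}\mathbb{Z}J_b\subseteq H_{a-1}$. We may therefore define $\partial_i$ recursively on $H_a$ by
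\begin{equation}\label{equ:derivation}
\partial_i\sum_{\fn}h_{\fn}\fn=\sum_{\fn}\big(\partial_ih_{\fn}+h_{\fn}\,\partial_i\ln\fn\big)\fn .
\end{equation}
All the series $\partial_i\ln\fn$ are supported in one reverse well-ordered set, the union of the supports of $\partial_iJ_1,\dots,\partial_iJ_a$. By Neumann's lemma, the sum exists and $\partial_i$ commutes with sums of summable families. The new map extends the old one, since \eqref{equ:derivation} already holds on $H_{a-1}$. The Leibniz rule holds for single terms because $\ln(\fm\fn)=\ln\fm+\ln\fn$, and hence it holds for all series. Termwise differentiation of \eqref{equ:exp}, \eqref{equ:finite} and \eqref{equ:infinite} now gives
\[
\partial_ie^{\pm g_a}=\pm e^{\pm g_a}\partial_ig_a,\qquad \partial_iy_{a,m}=y_{a,m+1}\partial_ig_a .
\]

Next we show that \textit{$\partial_i$ maps infinitesimal series to infinitesimal series}. By \eqref{equ:derivation}, it suffices to prove
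\begin{equation}\label{equ:small}
\partial_i\ln\fn\prec\max(\fn,\fn^{-1})\qquad\text{for }\fn\in\fM_a\setminus\{1\}.
\end{equation}
For $a=0$ the left side is zero. For $a\ge1$, let $\mathfrak{d}$ be the largest transmonomial of the purely infinite series $\ln\fn\in H_{a-1}$. Each transmonomial $\fm$ of this series satisfies $1\prec\fm\preceq\mathfrak{d}$, and $\partial_i\ln\fm\prec\fm$ by induction. Thus \eqref{equ:derivation} gives $\partial_i\ln\fn\preceq\mathfrak{d}^2$. Since $|\ln\fn|$ is infinitely large, (T2) gives $\mathfrak{d}^2\prec\exp|\ln\fn|=\max(\fn,\fn^{-1})$. This proves \eqref{equ:small}.

\smallskip
\noindent\textbf{Part 4 (the map $\nu$)}: Let $\Gamma=\fM_n/\fM_0$. If $f\in H$ has leading term $h\fn$, with $0\ne h\in R$, define
\[
\nu(f)=(\beta(h),\ \fn\fM_0).
\]
The function $h$ is analytic on all of $\R^d$, so this makes sense even if $\mb{0}\notin\mathcal{X}$. Leading terms multiply, which gives (V1). The leading term of $F$ is $P_d\cdot1$, which gives (V4).

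For (V2), consider a linear combination, with nonzero coefficients in $K$, of elements with distinct values. The coefficients do not change these values. The summands with the largest leading transmonomial have the same component in $\Gamma$. Their leading coefficients therefore have distinct lowest exponents and cannot cancel. So elements with distinct values are independent, and $V$ has at most $\dim V$ values.

Conversely, take $0\ne f\in V$ with $\nu(f)=(\beta,\fn\fM_0)$, and define
\[
\Lambda\Big(\sum_{\fm\in\fM_n}h_{\fm}\fm\Big)=\sum_{\fm\in\fM_0}\big([\mb{x}^\beta]\,h_{\fm\fn}\big)\,\fm\ \in K,
\]
where $[\mb{x}^\beta]$ extracts a Taylor coefficient. This functional is $K$-linear, and it is nonzero on every element of value $\nu(f)$. Hence $V\cap\ker\Lambda$ has codimension one in $V$ and omits that value. By induction on the dimension, $V$ has at least $\dim V$ values.

For (V3), let $a$ be the number of units in layers $1,\dots,j$. Then $f\in H_a$, so its leading term $h\fn$ has $\fn=\fn_0\exp(\sum_{b\le a}q_bJ_b)$ with $\fn_0\in\fM_0$ and $q_b\in\mathbb{Z}$. Put $G=\sum_bq_bg_b$ and $c=\sum_bq_bc_b$. By \eqref{equ:exp}, the element $E=\fn_0e^G$ is invertible in $H$ and has leading term $e^c\fn$. Also $\partial_iE=E\,\partial_iG$, so $D_i=E\,\partial_i\,E^{-1}$ as operators. Now $E^{-1}f$ equals $e^{-c}h$ plus an infinitesimal, so Part~3 gives
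\[
D^Sf=E\cdot\big(\partial^S(e^{-c}h)+\text{an infinitesimal}\big).
\]
Since $\beta(e^{\pm c})=\mb{0}$, property (V3) follows from \eqref{equ:lowest}.
\end{proof}

\section{Analysis of the Required Number of Unit Models}\label{sec:analysis}

Our plan is to show, one layer at a time, that a short polynomial $f$ in the units has a small set $\var(f)$, apart from a few exceptional coordinates. Property (V4) then says that the output $F$ cannot be short.

\subsection{Analysis of One Additional Layer}

Fix a valued realization whose first $L-1$ layers have at most $W$ units each. A \textit{word} is a formal commutative product of symbols $y_{a,m}$; the empty word is $1$. The symbol $y_{a,m}$ has \textit{cost} $\max(m,1)$. For real $t\ge0$, let $A_j(t)\subseteq H$ be the $K$-span of the words that use only layers $1,\dots,j$ and have total cost at most $t$ in each of these layers. Then $A_0(t)=K$, $A_j(t)=K$ for $t<1$, and $A_j(t)A_j(t')\subseteq A_j(t+t')$.

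\begin{lemma}\label{lemma:words}
Let $0\le j\le L-1$.
\begin{itemize}
\item[(a)] $\partial_ig_a\in A_j(1)$ for every unit $a$ in layers $1,\dots,j+1$, and $\partial_iA_j(t)\subseteq A_j(t+1)$.
\item[(b)] If $0<\ell\le W$ and $t\ge\ell$, at most $(17W/\ell)^{jt}$ words occur in the definition of $A_j(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The element $\partial_ig_a$ is a linear combination of $1$ and of the products $y_{b,1}\partial_ig_b$ with $b$ in an earlier layer. The first claim follows by induction on the layer. Differentiating a factor $y_{b,m}$ of a word replaces it by $y_{b,m+1}\partial_ig_b$. This raises the cost by at most one in the layer of $b$, and by at most one in each earlier layer. The second claim follows.

(b) Put $z=\ell/(6W)$. We have $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$. So the number of words of cost at most $t$ in a single layer is at most
\[
z^{-t}\Big(\frac1{1-z}\prod_{m\ge1}\frac1{1-z^m}\Big)^{W}\le z^{-t}e^{6Wz}=(6W/\ell)^te^{\ell}\le(17W/\ell)^t .
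\]
Multiply over the $j$ layers.
\end{proof}

For an integer $k\ge1$, call $f\in H$ \textit{$k$-short in layers $1,\dots,j$} if it is a linear combination of at most $e^k$ words in these layers, each with at most $k$ factors, counted with multiplicity. The next lemma is the induction step. It makes no assumption on the width of layer $j+1$.

\begin{lemma}\label{lemma:key}
Let $0\le j\le L-1$, $0<\ell\le W$ and $\lambda=(17W/\ell)^j$. Suppose that $I\subseteq[d]$ and $\delta>0$ satisfy $|\var(h)\cap I|\le\delta$ for all nonzero $h\in A_j(\ell)$. Then for every integer $k\ge1$ there is a set $I'\subseteq I$ with $|I\setminus I'|\le2\delta$ such that
\[
|\var(f)\cap I'|\le132\,k\lambda
\]
for every nonzero $f$ that is $k$-short in layers $1,\dots,j+1$.
\end{lemma}

\begin{proof}
We choose a space of shifts, and then bound the span of the shifted derivatives of $f$ from above and from below.

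\smallskip
\noindent\textbf{Part 1 (shifts)}: Let $p=\lceil\ell/k\rceil$. We have $\dim A_j(0)=1$, and $\dim A_j(pk)\le\lambda^{pk}$ by Lemma~\ref{lemma:words}(b). Hence some $t\in\{0,k,\dots,(p-1)k\}$ satisfies
\begin{equation}\label{equ:growth}
\dim A_j(t+k)\le\lambda^k\dim A_j(t).
\end{equation}
Let $\mathcal{B}$ be the set of values of $\nu$ on $A_j(t)\setminus\{0\}$, so that $|\mathcal{B}|=\dim A_j(t)$ by (V2). Let $I'$ consist of those $i\in I$ for which at least half of the pairs $(\beta,\eta)\in\mathcal{B}$ have $\beta_i=0$. Since $t<\ell$, every such $\beta$ has at most $\delta$ nonzero coordinates in $I$. Double counting gives $|I\setminus I'|\le2\delta$. Note that $I'$ does not depend on $f$.

\smallskip
\noindent\textbf{Part 2 (upper bound)}: Fix $f$ as in the statement, with $G$ and $D_i$ given by (V3). Let $T_s$ be the span of the words obtained from the words of $f$ by raising the indices $m$ of their factors by a total of at most $s$. Then
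\[
\dim T_k\le e^k\binom{2k}{k}\le11^k .
\]
For $w\in T_s$ and $h\in A_j(s)$, Lemma~\ref{lemma:words}(a) gives $\partial_iw\in T_{s+1}A_j(1)$ and $\partial_iG\in A_j(1)$. Consequently
\[
D_i(wh)=(\partial_iw)h+w(\partial_ih-h\,\partial_iG)\in T_{s+1}A_j(s+1).
\]
Starting from $f\in T_0$, we obtain $D^Sf\in T_kA_j(k)$ whenever $|S|=k$. All the products $h\,D^Sf$ with $h\in A_j(t)$ and $|S|=k$ thus lie in $V=T_kA_j(t+k)$. By \eqref{equ:growth},
\begin{equation}\label{equ:upper}
\dim V\le(11\lambda)^k\,|\mathcal{B}| .
\end{equation}

\smallskip
\noindent\textbf{Part 3 (lower bound)}: Put $U=\var(f)\cap I'$ and $u=|U|$. Since $\lambda\ge1$, we may assume $u\ge4k$. For $v=(\beta,\eta)\in\mathcal{B}$, choose $h_v\in A_j(t)$ with $\nu(h_v)=v$, and let $Z_v=\{i\in U:\beta_i=0\}$. For each $k$-element set $S\subseteq Z_v$, properties (V1) and (V3) give
\[
\nu(h_v\,D^Sf)=\nu(f)+(\beta-\mb{1}_S,\ \eta).
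\]
The negative coordinates of $\beta-\mb{1}_S$ are exactly those in $S$. This value therefore determines both $S$ and $v$, and (V2) yields $\dim V\ge\sum_{v}\binom{|Z_v|}{k}$.

By the choice of $I'$, the average of $|Z_v|$ over $\mathcal{B}$ is at least $u/2$. As $|Z_v|\le u$, at least a third of the $v$ have $|Z_v|\ge u/4\ge k$. Hence
\[
\dim V\ge\frac{|\mathcal{B}|}{3}\Big(\frac{u}{4k}\Big)^k .
\]
Comparison with \eqref{equ:upper} gives $u\le44\cdot3^{1/k}k\lambda\le132\,k\lambda$.
\end{proof}

\subsection{Analysis with Multiple Layers}

Define $\theta_1=0$ and $\theta_{j+1}=j(\theta_j+1)$. By induction,
\begin{equation}\label{equ:theta}
\theta_{j+1}+1=j!\sum_{i=0}^{j}\frac1{i!}\le3\,j! .
\end{equation}

\begin{theo}\label{theo:main}
Consider a shape with $L\ge2$ layers and $n$ units, whose first $L-1$ layers have at most $rd$ units each, where $r\ge1$. Suppose that either
\begin{itemize}
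\item[(i)] $\sigma$ has exponential tails and the shape uniformly approximates $P_d$, or
\item[(ii)] $\sigma\in C^\infty(\R)$ and the shape Taylor approximates $P_d$.
\end{itemize}
Put $Y=216000\cdot L!\cdot r$ and $\rho=2Y\ln Y$. Then
\begin{equation}\label{equ:main}
\ln(n+1)\ \ge\ \frac{d}{264\,\rho^{\theta_L}}-1 .
\end{equation}
\end{theo}

\begin{proof}
By Lemma~\ref{lemma:taylor} or Lemma~\ref{lemma:uniform}, the shape has a valued realization. Put $W=rd$, $\delta=d/(4L)$, $\ell_0=W$ and $\lambda_0=1$. For $0\le j\le L-2$, define
\[
X_j=36000L^2r\lambda_j,\qquad \kappa_j=\frac{34LW}{X_j},\qquad
\ell_{j+1}=\frac{\kappa_j}{2L\ln X_j},\qquad \lambda_{j+1}=(X_j\ln X_j)^{j+1}.
\]
Then $0<\ell_j\le W$ and $\lambda_j=(17W/\ell_j)^j$ for $0\le j\le L-1$, as Lemma~\ref{lemma:key} requires.

\smallskip
\noindent\textbf{Part 1 (the narrow layers)}: We construct sets $I_j\subseteq[d]$, for $0\le j\le L-1$, such that
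\begin{equation}\label{equ:invariant}
|I_j|\ge d-2j\delta,\qquad |\var(h)\cap I_j|\le\delta\quad\text{for all nonzero }h\in A_j(\ell_j).
\end{equation}
Since $A_0(\ell_0)=K$, we can take $I_0=[d]$. Suppose that $I_j$ is given and $j\le L-2$. If $\kappa_j<1$, then $A_{j+1}(\ell_{j+1})=K$, and we keep $I_{j+1}=I_j$.

Otherwise let $k=\lceil\kappa_j\rceil\le2\kappa_j$. Each word defining $A_{j+1}(\ell_{j+1})$ has at most $L\ell_{j+1}\le k$ factors. By Lemma~\ref{lemma:words}(b), the number of these words is at most
\[
(X_j\ln X_j)^{L\ell_{j+1}}\le X_j^{2L\ell_{j+1}}=e^{\kappa_j}\le e^k .
\]
Every element of $A_{j+1}(\ell_{j+1})$ is therefore $k$-short in layers $1,\dots,j+1$. Let $I_{j+1}$ be the subset of $I_j$ given by Lemma~\ref{lemma:key}. It satisfies \eqref{equ:invariant}, because
\[
132\,k\lambda_j\le264\,\kappa_j\lambda_j=\frac{264\cdot34}{36000}\cdot\frac dL\le\delta .
\]

\smallskip
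\noindent\textbf{Part 2 (the last layer)}: The element $F$ of (V4) is a combination of $n+1$ words with at most one factor each. It is thus $k$-short for $k=\lceil\ln(n+1)\rceil$. Apply Lemma~\ref{lemma:key} with $j=L-1$ and $I=I_{L-1}$. The resulting set $I'$ has at least $d-2L\delta=d/2$ elements, and all of them lie in $\var(F)$. Hence
\begin{equation}\label{equ:last}
d\le264\,\lambda_{L-1}\lceil\ln(n+1)\rceil .
\end{equation}

\smallskip
\noindent\textbf{Part 3 (the recursion)}: We show that $\lambda_j\le\rho^{\theta_{j+1}}$ for $0\le j\le L-1$. This holds for $j=0$. Assume it for some $j\le L-2$. By \eqref{equ:theta} and the inequality $L^2(L-2)!\le2\,L!$,
\[
36000L^2r\,(\theta_{j+1}+1)\le Y .
\]
In particular $X_j\le\rho^{\theta_{j+1}+1}$. Since $\ln\rho\le2\ln Y$, we get
\[
X_j\ln X_j\le36000L^2r\lambda_j\,(\theta_{j+1}+1)\ln\rho\le\lambda_jY\ln\rho\le\rho^{\theta_{j+1}+1}.
\]
Raising this to the power $j+1$ gives $\lambda_{j+1}\le\rho^{\theta_{j+2}}$. Thus $\lambda_{L-1}\le\rho^{\theta_L}$, and \eqref{equ:last} implies \eqref{equ:main}.
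\end{proof}

In case (i), the proof uses only that the target is a polynomial whose lowest monomial contains all $d$ variables. The bound therefore holds for every nonzero polynomial multiple of $P_d$ as well.

\begin{coro}\label{coro:main}
Under hypothesis (i) or (ii) of Theorem~\ref{theo:main}, the following hold as $d\to\infty$.
\begin{itemize}
\item[(a)] If $L$ is fixed and the first $L-1$ layers have $O(d)$ units, then the last layer has $2^{\Omega(d)}$ units.
\item[(b)] For fixed $L\ge2$ and arbitrary widths, $n=\Omega\big((d/\ln d)^{1+1/\theta_L}\big)$. In particular, $n=\Omega(d^2/\ln^2d)$ for $L=2$, and $n=\Omega\big((d/\ln d)^{5/4}\big)$ for $L=3$.
\item[(c)] If $n=O(d)$, then $L\ge(1-o(1))\ln\ln d/\ln\ln\ln d$.
\end{itemize}
\end{coro}

\begin{proof}
(a) Here $\rho^{\theta_L}$ is bounded, so $n=2^{\Omega(d)}$. All but $O(d)$ of these units lie in the last layer.

(b) We may assume $n\le d^2$. Take $r=\max(1,n/d)\le d$, so that $\rho=O(r\ln d)$. Then \eqref{equ:main} gives $(r\ln d)^{\theta_L}=\Omega(d/\ln d)$. For large $d$ this forces $r>1$. Thus $n=rd$, and the bound follows.

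(c) Take $r$ constant. For large $d$, \eqref{equ:main} gives $\theta_L\ln\rho\ge\frac12\ln d$. On the other hand $\ln\rho=O(L^2)$, so $\theta_L\ln\rho=O((L+1)!)$ by \eqref{equ:theta}. Hence $(L+1)\ln(L+1)\ge\ln\ln d-O(1)$, which implies the claim.
\end{proof}

\subsection{Analysis of Sharpness}

The following constructions use no skip connections. The first rests on the identities used in \cite{SW01}. The other two iterate it with doubly exponentially growing groups, as is done for the maximum in \cite{SRV24}.

\begin{theo}\label{theo:upper}
Let $\sigma$ be real analytic on $\R$ and not a polynomial. Each of the following suffices to uniformly approximate $P_d$ on any compact box:
\begin{itemize}
\item[(a)] two layers of widths $rd$ and $d(r+1)^{\lceil d/r\rceil}$, for any integer $1\le r\le d$; for $r=d$ this is at most $3d^2$ units;
\item[(b)] $2p$ layers and $12p\,d^{1+1/(2^p-1)}$ units, for any integer $p\ge1$;
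\item[(c)] $2\lceil\log_2\log_2d\rceil$ layers and $48d$ units, for $d\ge3$.
\end{itemize}
\end{theo}

\begin{proof}
\noindent\textbf{Part 1 (two layers)}: Each derivative of $\sigma$ has countably many zeros, so some $z_0$ has $\sigma^{(q)}(z_0)\ne0$ for all $q$. As $h\to0$,
\[
h^{-q}\sum_{s=0}^q(-1)^{q-s}\binom qs\sigma(z_0+shz)\longrightarrow\sigma^{(q)}(z_0)z^q
\]
locally uniformly in $z$. Thus affine combinations of the same $m$ units, those with $s=1,\dots,m$, approximate any finite family of polynomials in $z$ of degree at most $m$. This is a standard observation \cite{P99}.

Split $[d]$ into $\lceil d/r\rceil$ blocks $B$ of size at most $r$. Let $\chi(z)=\sum_{q=1}^r(-1)^{q-1}z^q/q$, the truncated series of $\ln(1+z)$. For each block,
\[
\phi_B(t):=\exp\sum_{i\in B}\chi(tx_i)=\prod_{i\in B}(1+tx_i)+O(t^{r+1}).
\]
With $m=|B|$, the $m$-th finite difference extracts the coefficient of $t^m$:
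\[
\frac1{m!\,\tau^m}\sum_{s=0}^m(-1)^{m-s}\binom ms\phi_B(s\tau)=\prod_{i\in B}x_i+O(\tau).
\]
Multiplying over the blocks gives, uniformly on the box,
\[
P_d(\mb{x})=\tau^{-d}\sum_{\mb{s}}c_{\mb{s}}\exp G_{\mb{s}}(\mb{x})+O(\tau),\qquad
G_{\mb{s}}(\mb{x})=\sum_B\sum_{i\in B}\chi(s_B\tau x_i).
\]
Here $\mb{s}=(s_B)$ takes at most $(r+1)^{\lceil d/r\rceil}$ values, and the $c_{\mb{s}}$ do not depend on $\tau$. Since $G_{\mb{s}}=O(\tau)$, replacing $\exp$ by its Taylor polynomial of degree $d$ adds an error $O(\tau)$.

Now fix a small $\tau$. With $r$ units per variable, the first layer approximates all the $G_{\mb{s}}$ arbitrarily well. With $d$ units for each $\mb{s}$, the second layer approximates the Taylor polynomial on a compact neighborhood of the range of $G_{\mb{s}}$. This proves (a).

\smallskip
\noindent\textbf{Part 2 (more layers)}: We work in stages of two layers. Stage $j$ splits its inputs into as few groups of size at most $m_j$ as possible, and multiplies each group by (a). Uniform continuity on compact sets allows the approximations to be composed. Put $M_j=m_1\cdots m_j$ and $M_0=1$. Stage $j$ is needed only if $M_{j-1}<d$. It then has $\lceil d/M_{j-1}\rceil\le2d/M_{j-1}$ inputs, and so uses at most $6d\,m_j/M_{j-1}$ units.

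For (b), take $m=\lceil d^{1/(2^p-1)}\rceil$ and $m_j=m^{2^{j-1}}$. Then $M_p\ge d$ and $m_j/M_{j-1}=m$, so there are at most $6pmd$ units. For (c), take $m_j=2^{2^{j-1}+1}$. Then $M_j=2^{2^j+j-1}$, which is at least $d$ for $j=\lceil\log_2\log_2d\rceil$. Also $m_j/M_{j-1}=2^{3-j}$, so there are at most $48d$ units.
\end{proof}

For two layers, Theorems~\ref{theo:main} and~\ref{theo:upper}(a) describe the whole trade-off up to logarithmic factors in the exponent. If the first layer is limited to $rd$ units, with $r\le d$ a positive integer, the least possible $n$ satisfies
\[
\Omega\Big(\frac{d}{r\ln(2r)}\Big)-1\ \le\ \ln(n+1)\ \le\ O\Big(\frac{d\ln(2r)}{r}+\ln d\Big).
\]

\section{Conclusion}\label{sec:conclusion}

We have extended the exponential lower bound for approximating a product from one layer to any fixed number of layers in which all but the last have linear width. The underlying trade-off determines the optimal size with two layers up to a factor $O(\log^2d)$, and it rules out linear size at every fixed depth. It also shows that the least depth at which $O(d)$ unit models suffice is $(\log\log d)^{1+o(1)}$.

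Some gaps remain. For $L\ge3$ the exponents in our upper and lower bounds differ, and the two depth bounds are a factor of order $\log\log\log d$ apart. Like the one-layer theorem that it extends, Theorem~\ref{theo:main} concerns arbitrary accuracy. It shows that a shape that is too small has a positive error floor, but gives no numerical value for that floor.

\end{document}
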